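# Defeasible Modalities with One Nominal on Graphs of Degree Three: From Decidable to Π¹₂-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defeasible necessity operator quantifies over the most normal accessible worlds. Its semantics comes with an assumption ensuring that most normal worlds exist, and the choice among the usual assumptions is often treated as a matter of convenience. We give an example in which this choice determines the complexity of reasoning. The models have one nominal and one symmetric accessibility relation, with at most three successors per world. For classical formulae, global entailment from a finite knowledge base is in coNExpTime. With defeasible necessity it is coN2ExpTime-complete for arbitrary strict partial orders, $\Sigma^0_1$-complete for smooth orders, $\Pi^0_1$-complete for finite models, $\Pi^1_1$-complete for well-founded orders, and $\Pi^1_2$-complete for ordinal rankings. Well-founded entailment becomes decidable if the nominal is removed or the degree is lowered to two.

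## 1. INTRODUCTION AND MOTIVATION

Preferential accounts of defeasible reasoning order possible worlds by normality and then attend to the minimal ones. Something must guarantee that there are minimal worlds. Kraus et al. [9] require *smoothness*, a condition on definable sets. Other accounts use finite models, well-founded orders, or rankings by natural numbers or ordinals [16].

Britz and Varzinczak [4] use a preference order to define *defeasible modalities*. Their defeasible necessity, written here $\widetilde\Box\alpha$, says that the most normal accessible worlds satisfy $\alpha$. They adopt well-foundedness as a more familiar substitute for smoothness, and give a sound and complete tableau calculus over the system K, with no increase in complexity. They also discuss converse modalities and nominals, and propose specific modal systems and description logics as next steps. In this paper we show how far such extensions can depart from the picture for K.

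For an example of what the operator can do, consider a corridor of rooms $v_0,v_1,v_2,\ldots$, each accessible from the adjacent ones. Suppose that in each room after the first, the most normal adjacent room is the one on the left. Then
$$v_0\prec v_2\prec v_4\prec\cdots\qquad\text{and}\qquad v_1\prec v_3\prec v_5\prec\cdots,$$
and nothing yet relates the two chains. They behave like two heads moving independently along one tape. If each room has a third door, the heads can exchange messages, and the acyclicity of $\prec$ makes the messages arrive in order. A nominal ensures that only one corridor has a beginning. The assumption on $\prec$ then determines what other corridors there can be.

We turn this observation into a classification. For symmetric frames of degree at most three with one nominal, global entailment from a finite knowledge base has the following complexity.

| Assumption | Entailment is complete for |
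|---|---|
| any strict partial order | coN2ExpTime |
| smooth order | $\Sigma^0_1$ |
| finite model | $\Pi^0_1$ |
| well-founded order, or ranks in $\mathbb N$ | $\Pi^1_1$ |
| ordinal ranks | $\Pi^1_2$ |

Thus, under the semantics of [4], this extension has no effective sound and complete proof system, whereas under smoothness it has one. Every set of accessible worlds here is finite, so none of the assumptions is even needed for $\widetilde\Box$ to behave well.

Section 2 fixes the semantics. Section 3 develops the synchronization mechanism, which we use to describe computations (Section 4) and well-orders (Section 5). Section 6 contains the main theorems, and Sections 7 and 8 discuss related work and open questions. The proofs are collected in the Appendix.

## 2. PREFERENTIAL SEMANTICS

Formulae are built from atoms $p$ and a single nominal $o$:
$$\alpha::=p\mid o\mid\neg\alpha\mid\alpha\wedge\alpha\mid\Box\alpha\mid\widetilde\Box\alpha .$$
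We write $\Diamond$ for $\neg\Box\neg$ and $\widetilde\Diamond$ for $\neg\widetilde\Box\neg$.

DEFINITION 1. *A* subcubic model *is a tuple $\mathscr P=\langle W,R,V,\prec\rangle$, where $R$ is a symmetric relation on $W$ with $|R(w)|\le3$ for all $w$, the valuation $V$ makes $o$ true at exactly one world (the* origin*), and $\prec$ is a strict partial order on $W$.*

Unless stated otherwise, all models are subcubic. The members of $R(w)$ are the *neighbours* of $w$. The classical connectives have their usual meaning, $[\![\alpha]\!]$ is the set of $\alpha$-worlds, and, following [4],
$$[\![\widetilde\Box\alpha]\!]=\{w\mid\min\nolimits_\prec R(w)\subseteq[\![\alpha]\!]\}.$$

DEFINITION 2. *A model is*

- smooth *if for every formula $\alpha$ and every $w\in[\![\alpha]\!]$ there is $w'\in\min_\prec[\![\alpha]\!]$ with $w'\preceq w$;*
- well-founded *if $\prec$ has no infinite descending chain;*
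- ordinal-ranked *if there is a function $\rho$ from $W$ to the ordinals such that $w\prec w'$ if and only if $\rho(w)<\rho(w')$;*
- $\mathbb N$-ranked *if there is such a $\rho$ with values in $\mathbb N$.*

Ranked models and finite models are well-founded, and well-founded models are smooth.

DEFINITION 3. *A* knowledge base *$\mathcal K$ is a finite set of formulae. A* model of *$\mathcal K$ makes its members true at all worlds. $\mathcal K$* entails *$\alpha$ in a class of models if $\alpha$ is true at all worlds of every model of $\mathcal K$ in that class.*

Without $\widetilde\Box$, entailment in each of the classes above is in coNExpTime. Indeed, the order can be taken to be empty, and everything else can be expressed in two-variable logic with counting. Satisfiability and finite satisfiability for that logic are in NExpTime [12].

We shall use two observations throughout.

- If a world has neighbours satisfying three pairwise incompatible formulae, then it has exactly one neighbour of each kind and no others.
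- If $w$ satisfies $\widetilde\Box\alpha$ and $x$ is its only $\alpha$-neighbour, then $x$ is below every other neighbour of $w$. This is because $R(w)$ is finite.

## 3. LINKS AND HANDSHAKES

We reserve an atom $\ell$ for the midpoints of links and an atom $z$ for worlds that merely use up a neighbour. Let
$$\begin{aligned}
\mathrm{link}(\alpha,\beta)&:=\beta\to\Diamond(\ell\wedge\Diamond\alpha\wedge\Diamond z),\\
\mathrm{link}^{\prec}(\alpha,\beta)&:=\beta\to\Diamond(\ell\wedge\Diamond\alpha\wedge\Diamond z\wedge\widetilde\Box\alpha).
\end{aligned}$$
Two worlds are *linked* if they have a common $\ell$-neighbour.

LEMMA 1. *Suppose that no world satisfies two of $\alpha,\beta,z$, and that each $\alpha$-world and each $\beta$-world has exactly one $\ell$-neighbour. If $\mathrm{link}(\alpha,\beta)$ is true everywhere, then each $\beta$-world $x$ is linked to exactly one $\alpha$-world $g(x)$, and $g$ is injective. If $\mathrm{link}^\prec(\alpha,\beta)$ is true everywhere, then moreover $g(x)\prec x$.*

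PROOF. See Appendix A.1. □

A single family of links may match worlds in many ways. We remove this freedom by a second family, which acknowledges each message before the next one is sent.

DEFINITION 4. *A sequence $(x_n)_{n<N}$, with $N\le\omega$,* lists *a set $X$ if each $x_n$ is the $\prec$-least element of $X\setminus\{x_m\mid m<n\}$ and, when $N$ is finite, the sequence exhausts $X$.*

An infinite list may leave out elements that lie above all its terms. We need this allowance for smooth models.

LEMMA 2. *Let $A,A',B,B'$ be listed by $(a_n)_{n<N}$, $(a'_n)_{n<N}$, $(b_n)_{n<N'}$ and $(b'_n)_{n<N'}$, respectively. Suppose that $a'_n\prec a_{n+1}$ and $b_n\prec b'_n$ whenever these terms exist. Let $g:B\to A$ and $h:A'\to B'$ be injections with $g(x)\prec x$ and $h(x)\prec x$ on their domains. Then $N=N'$, and $g(b_n)=a_n$ and $h(a'_n)=b'_n$ for all $n<N$.*

PROOF. See Appendix A.1. □

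## 4. A KNOWLEDGE BASE FOR A MACHINE

A *machine* $M$ is a nondeterministic Turing machine with tape squares $0,1,\ldots$, started on square $0$ of a blank tape. We assume, without loss of generality, that the head does not move in the first step. The step from time $k$ to time $k+1$ then takes place within squares $0,\ldots,k$.

We record runs on the *cells* $(k,j)$, $0\le j\le k$, which we number $0,1,2,\ldots$ in lexicographic order. Cell $(k,j)$ lies in *row* $k$. It is *old* if $j<k$, and in that case its *source* is $(k-1,j)$. Counting from zero, the source of the $n$th old cell is cell $n$.

We use the standard tiles for $M$. A tile has four entries: *before*, *after*, *left* and *right*. For every tape symbol $a$ and state $q$ there are the tiles
$$(a,a,-,-),\qquad(a,aq,\overrightarrow q,-),\qquad(a,aq,-,\overleftarrow q).$$
A transition that reads $a$ in state $q$, writes $b$ and enters state $r$ contributes
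$$(aq,br,-,-),\qquad(aq,b,-,\overrightarrow r)\qquad\text{or}\qquad(aq,b,\overleftarrow r,-),$$
according to whether the head stays, moves right or moves left.

DEFINITION 5. *A* tiling of length $N$*, where $1\le N\le\omega$, assigns tiles to the cells $i<N$ so that:*

- *cell $0$ has left entry $-$, and its before entry is a blank with the initial state;*
- *the right entry of a cell equals the left entry of the next cell;*
- *a cell that is not old has right entry $-$ and, unless it is cell $0$, a blank before entry;*
- *the before entry of an old cell equals the after entry of its source.*

By induction on $k$, a complete row $k$ describes a legal step from time $k$ to time $k+1$. The before entries of an incomplete row are part of the configuration reached. Conversely, every infinite run yields a tiling of length $\omega$.

The knowledge base $\mathcal K_M$ represents a cell by eight consecutive worlds, marked by atoms $t_0,\ldots,t_7$. We call all such worlds *$t$-worlds*. Put $\mathrm{prev}_0=o\vee t_7$ and $\mathrm{next}_7=t_0\vee z$, and otherwise $\mathrm{prev}_i=t_{i-1}$ and $\mathrm{next}_i=t_{i+1}$. An atom $y$ marks worlds kept for later use. The structural axioms are:

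- **(A1)** Exactly one of $o,t_0,\ldots,t_7,\ell,y,z$ holds.
- **(A2)** $o\to\Diamond t_0\wedge\Diamond y\wedge\Diamond z$.
- **(A3)** $t_i\to\Diamond\mathrm{prev}_i\wedge\Diamond\mathrm{next}_i\wedge\Diamond\ell\wedge\widetilde\Box\mathrm{prev}_i$, for $0\le i\le7$.
- **(A4)** $\mathrm{link}^\prec(t_0\wedge\mathsf{act},\,t_1\wedge\mathsf{old})$ and $\mathrm{link}^\prec(t_3\wedge\mathsf{old},\,t_2\wedge\mathsf{act})$.

A *label* consists of a tile, represented by an atom, and truth values for $\mathsf{old}$, $\mathsf{act}$ and $\mathsf{flag}$. Intuitively, a cell is active if it serves as a source, and flagged if the next cell ends the row. The remaining axioms of $\mathcal K_M$ say:

- **(L0)** Each $t$-world has exactly one label. For $i<7$, a $t_i$-world and its $t_{i+1}$-neighbour have the same label.
- **(L1)** A world satisfying $t_0\wedge\Diamond o$ is not old, and its tile meets the condition on cell $0$.
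- **(L2)** If a $t_7$-world labelled $\lambda$ has a $t_0$-neighbour labelled $\lambda'$, then $\mathrm{right}(\lambda)=\mathrm{left}(\lambda')$. Moreover, $\lambda'$ is old exactly when $\lambda$ is not flagged, and $\lambda$ is active if $\lambda'$ is.
- **(L3)** A $t_0$-world that is not old is not flagged and has right entry $-$. Its before entry is blank unless it satisfies $\Diamond o$.
- **(L4)** If an old $t_1$-world labelled $\lambda$ is linked to a $t_0$-world labelled $\lambda'$, then $\mathrm{before}(\lambda)=\mathrm{after}(\lambda')$, and $\lambda$ is flagged exactly when $\lambda'$ is not old.

These are classical formulae of total size polynomial in $M$. For instance, (L4) consists of the formulae $t_1\wedge\lambda\to\Box(\ell\to\Box(t_0\to\bigvee\lambda'))$, where $\lambda$ is old and $\lambda'$ ranges over the permitted labels.

In a model of $\mathcal K_M$, let $v_0$ be the $t_0$-neighbour of the origin. Let $v_{j+1}$ be the next-neighbour of $v_j$, stopping if this neighbour is a $z$-world. We call the resulting sequence the *tape*. It divides into $N\le\omega$ *blocks* $v_{8i},\ldots,v_{8i+7}$, each with one label.

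LEMMA 3. *Let $\mathscr P$ be a model of $\mathcal K_M$.*

1. *If $\mathscr P$ is well-founded or has finitely many $t$-worlds, then every $t$-world is on the tape.*
2. *If $\mathscr P$ is smooth or has finitely many $t$-worlds, then block $i$ is old exactly when cell $i$ is, and the tiles of the blocks form a tiling of length $N$.*

PROOF. See Appendix A.2. □

LEMMA 4. *Every tiling is carried by the tape of an $\mathbb N$-ranked model of $\mathcal K_M$, which is finite if the tiling is.*

PROOF. See Appendix A.3. □

## 5. ADDING ORDINAL RANKS

In a ranked model, two minimal neighbours of a world have the same rank. A rank can therefore be copied from one row to the next indefinitely. We use this to store a growing set of ordinals.

DEFINITION 6. *Consider an infinite run of a machine with a designated* printing *state. Let $m_k$ be the head position at time $k$ if the machine is then in that state, and let $m_k=k$ otherwise. The* order of the run *is the linear order $\lhd$ on $\mathbb N$ obtained by inserting $0,1,2,\ldots$ in turn, placing $k$ above exactly $m_k$ of the earlier numbers.*

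LEMMA 5. *It is $\Sigma^1_2$-hard to decide whether a machine has an infinite run whose order is a well-order.*

PROOF. See Appendix A.4. □

We add a second path starting at the origin. Its even worlds keep time with the tape, and its odd worlds hold the ordinals. Take new atoms $u_0,\ldots,u_7$, and put $\mathrm{prev}'_0=o\vee u_7$ and $\mathrm{prev}'_i=u_{i-1}$ for $i>0$. Let $\mathsf{print}$ be the disjunction of the tiles whose before entry contains the printing state. The knowledge base $\mathcal K^{\mathrm{ord}}_M$ consists of $\mathcal K_M$, the formula $t_7\to\Diamond t_0$, and the following axioms.

- **(U1)** The $u_i$ are pairwise incompatible and imply $y$. Moreover, $o\to\Diamond u_0$ and $u_i\to\Diamond\mathrm{prev}'_i\wedge\Diamond u_{(i+1)\bmod8}\wedge\Diamond\ell$.
- **(U2)** $u_i\to\widetilde\Box u_{i-1}$, for odd $i$.
- **(U3)** $\mathrm{link}^\prec(t_4,u_0)$ and $\mathrm{link}^\prec(u_2,t_6)$.
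- **(U4)** A new atom $\mathsf{seen}$ is constant on each block and false on block $0$. It holds on block $i+1$ exactly when block $i$ satisfies $\mathsf{old}\wedge(\mathsf{seen}\vee\mathsf{print})$. At $t$-worlds, $\mathsf{mark}\leftrightarrow(\mathsf{print}\vee(\neg\mathsf{old}\wedge\neg\mathsf{seen}))$.
- **(U5)** The values of $\mathsf{old}$ and $\mathsf{mark}$ are copied from a $t_4$-world to any $u_0$-world linked to it, and from a $u_i$-world to its $u_{i+1}$-neighbour for $i<7$.
- **(U6)** $u_i\to\widetilde\Diamond u_{i-1}\wedge\widetilde\Diamond u_{i+1}$ for $i=2,4,6$, and $u_4\vee u_6\to\widetilde\Diamond\ell$.
- **(U7)** $u_0\wedge\Diamond(u_7\wedge\mathsf{old})\to\widetilde\Box u_7$.
- **(U8)** $\mathrm{link}^\prec(u_6,\,u_4\wedge\neg\mathsf{mark})$.

Axioms (U4) and (U5) are classical, and are written in the same way as (L0)–(L4). In a tiling of length $\omega$, (U4) marks exactly one cell of row $k$, namely $(k,m_k)$.

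LEMMA 6. *$\mathcal K^{\mathrm{ord}}_M$ has an ordinal-ranked model if and only if $M$ has an infinite run whose order is a well-order. In every such model, the order of the run on the tape embeds into $\prec$.*

PROOF. See Appendix A.5. □

## 6. THE COMPLEXITY OF ENTAILMENT

Completeness below is with respect to many-one reductions, which run in polynomial time in part (a).

THEOREM 1. *Over subcubic models with one nominal, entailment from a finite knowledge base is*

- *(a) coN2ExpTime-complete in the class of all models;*
- *(b) $\Sigma^0_1$-complete in the class of smooth models;*
- *(c) $\Pi^0_1$-complete in the class of finite models;*
- *(d) $\Pi^1_1$-complete in the class of well-founded models, and in that of $\mathbb N$-ranked models;*
- *(e) $\Pi^1_2$-complete in the class of ordinal-ranked models.*

*All the lower bounds hold already for entailment of $\bot$.*

PROOF. See Appendices A.6 and A.7. □

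No first-order frame condition can give a harder problem than (e). The upper bound $\Pi^1_2$ holds for well-founded and for ordinal-ranked entailment over every class of frames defined by a first-order sentence (Appendix A.7).

COROLLARY 1. *For subcubic models with one nominal:*

1. *No proof system with recursively enumerable proofs is sound and complete for well-founded entailment.*
2. *Some finite knowledge base has a smooth model but no well-founded model.*
3. *For every computable ordinal $\gamma$ there is a finite knowledge base that has ordinal-ranked models, all of which contain a $\prec$-chain of type $\gamma$.*

PROOF. See Appendix A.8. □

For the semantics of [4], undecidability needs both the nominal and the third neighbour.

THEOREM 2. *Entailment in well-founded subcubic models is decidable for knowledge bases and queries in which $o$ does not occur. It is also decidable, with the nominal, in the class of well-founded models in which every world has at most two neighbours.*

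PROOF. See Appendix A.8. □

## 7. DISCUSSION AND RELATED WORK

The closest work is that of Britz and Varzinczak [4], from which we take the operator and the notion of entailment. The subsequent computational results known to us are positive ones. Britz et al. [3] add preferential role restrictions to $\mathcal{ALC}$ without increasing the complexity of TBox reasoning. Chafik et al. [6] prove a fragment of preferential LTL decidable, and Leisegang et al. [11] give a decision procedure for a defeasible standpoint logic.

Theorem 1 puts a limit on this line of work. Our frame conditions are the description logic axioms $R^-\sqsubseteq R$ and $\top\sqsubseteq{\le}3\,R$. The lower bounds therefore apply to $\mathcal{SHOIN}$, the logic underlying OWL DL, once $\widetilde\Box$ is admitted as a role restriction. They do not conflict with the decidability of $d\mathcal{SROIQ}$ [5], whose defeasible restrictions use orders on the pairs of a role. Our argument depends on all worlds consulting the same order on objects.

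The combination of nominals, converse and counting is known to be fragile. Bonatti [1] and Bonatti and Peron [2] show that adding fixpoints makes it undecidable, and Rudolph [15] obtains related results for path queries and finite models. We owe to this work the idea of forcing a grid by means of a unique origin and the exclusion of unwanted paths. There, conditions on unbounded paths are stated explicitly, by fixpoints or queries. Here the language has no recursion, and it can inspect the order only among the neighbours of one world. Lemma 2 shows that this suffices. To our knowledge, the resulting classification and the use of ties to reach $\Pi^1_2$ are new.

Several ingredients are standard. Fixing a cardinality by a binary tree rooted at a nominal follows Tobies [17], and doubly exponential versions of this device occur in Glimm and Kazakov [7]. We also use Harel's recurrence problem [8], the Kleene–Brouwer order [14] and type elimination.

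Finally, Lehmann and Magidor [10] already observed that some preferential consequence relations, over an infinite language, have no well-founded model. In our setting the difference between smoothness and well-foundedness appears for finite knowledge bases, and it decides whether a complete effective calculus exists.

## 8. CONCLUSION AND FUTURE WORK

We have exhibited one language and one class of frames on which the customary assumptions about normality give five different complexities. They range from a decidable problem to the hardest one possible for a first-order frame condition. In particular, the tableau calculus of [4] has no effective, sound and complete extension to well-founded entailment over subcubic models with a nominal.

We have not determined what happens when the nominal is kept but symmetry or the degree bound is dropped. It would also be useful to know whether the decidability in Theorem 1(a) extends to all of $\mathcal{SHOIN}$ when minimal elements are required only within sets of role successors.

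# APPENDIX

## A. PROOFS OF MAIN RESULTS

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** The $\ell$-neighbour of a $\beta$-world $x$ has exactly three neighbours: $x$, an $\alpha$-world $g(x)$ and a $z$-world. Suppose $g(x)=g(x')$. This world has only one $\ell$-neighbour, which in turn has only one $\beta$-neighbour, so $x=x'$. If the $\ell$-world satisfies $\widetilde\Box\alpha$, then $g(x)$ is below its other neighbours, and so $g(x)\prec x$. □

**Lemma 2.** Assume that for all $m<n$ the four terms with index $m$ exist, that $g(b_m)=a_m$, and that $h(a'_m)=b'_m$.

If $n<N$, then $h(a'_n)\notin\{b'_m\mid m<n\}$ by injectivity. Hence $n<N'$ and $b'_n\preceq h(a'_n)$. Likewise, if $n<N'$, then $g(b_n)\notin\{a_m\mid m<n\}$, and so $n<N$. Thus either $N=N'=n$, and we are done, or all four terms with index $n$ exist.

In the latter case, suppose $g(b_n)\ne a_n$. Then $a_{n+1}$ exists and
$$a_{n+1}\preceq g(b_n)\prec b_n\prec b'_n\preceq h(a'_n)\prec a'_n\prec a_{n+1},$$
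which is impossible. So $g(b_n)=a_n$.

Next suppose $h(a'_n)\ne b'_n$. Then $b_{n+1}$ and $b'_{n+1}$ exist, and $b'_{n+1}\preceq h(a'_n)$. By injectivity, $g(b_{n+1})\notin\{a_0,\ldots,a_n\}$. Hence $a_{n+1}$ exists and
$$a_{n+1}\preceq g(b_{n+1})\prec b_{n+1}\prec b'_{n+1}\preceq h(a'_n)\prec a'_n\prec a_{n+1},$$
which is again impossible. This completes the induction. □

### A.2 Proof of Lemma 3

By (A1) and (A3), each $t$-world $x$ has exactly one prev-neighbour $p(x)$, one next-neighbour and one $\ell$-neighbour. If $p(x)$ is the origin, then $x=v_0$ by (A2). Otherwise $x$ is the next-neighbour of the $t$-world $p(x)$, and (A3) at $p(x)$ gives
$$p(p(x))\prec x.\tag{1}$$
In particular, $p(x)=v_j$ holds exactly when $v_{j+1}$ exists and equals $x$. The $v_j$ are distinct, since iterating $p$ from $v_j$ reaches the origin in exactly $j+1$ steps.

For a $t_i$-world $x\ne v_i$, it follows that $x^-:=p^8(x)$ is defined and is a $t_i$-world. It has three properties:

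- $x^-\prec x$, by (1);
- if $x^-=v_j$, then $x=v_{j+8}$;
- if $x$ is active, then so is $x^-$, by (L0) and (L2).

**Part 1.** If $x$ is off the tape, then so is $x^-$. A $t$-world off the tape therefore starts an infinite descending chain of $t$-worlds. Either hypothesis excludes this.

**Part 2.** We first show that each of $[\![t_i]\!]$, $[\![t_i\wedge\mathsf{act}]\!]$ and $[\![t_i\wedge\mathsf{old}]\!]$ is listed by its members on the tape, taken in tape order.

Let $X$ be one of the first two sets. It is closed under $x\mapsto x^-$, so its members on the tape are $x_n=v_{8n+i}$ for $n<N_X$, for some $N_X\le N$. For finite $n\le N_X$, put $D=X\setminus\{x_m\mid m<n\}$.

If $x$ is minimal in $D$, then either $x=v_i$ or $x^-\in\{x_m\mid m<n\}$. In both cases $x=v_{8m+i}$ for some $m\le n$. As $x\in D$, we get $n<N_X$ and $x=x_n$.

Each $v_j$ is defined by a formula $\delta_j$, where
$$\delta_0=t_0\wedge\Diamond o,\qquad\delta_{j+1}=t_{(j+1)\bmod8}\wedge\Diamond\delta_j .$$
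So $D$ is definable. Under either hypothesis of Part 2, every member of $D$ is therefore above or equal to a minimal member. Consequently $D$ is empty if $n=N_X$, and has least element $x_n$ otherwise. Thus $X$ is listed as claimed.

Now let $X=[\![t_i\wedge\mathsf{old}]\!]$. If $N$ is finite, the result for $[\![t_i]\!]$ shows that all $t_i$-worlds are on the tape and form a chain, which gives the claim. If $N=\omega$, then infinitely many blocks are old, since by (L2) and (L3) a block that is not old is followed by one that is. Also, every $t_i$-world off the tape is above all those on it. The claim follows again.

Apply Lemma 2 to
$$A=[\![t_0\wedge\mathsf{act}]\!],\quad A'=[\![t_2\wedge\mathsf{act}]\!],\quad B=[\![t_1\wedge\mathsf{old}]\!],\quad B'=[\![t_3\wedge\mathsf{old}]\!].$$
The lists of $A$ and $A'$ have the same length by (L0), as do those of $B$ and $B'$. The inequalities come from (1), and the injections from (A4) and Lemma 1. We conclude that the $t_1$-world of the $n$th old block is linked to the $t_0$-world of block $n$.

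We now prove by induction that block $i$ is old exactly when cell $i$ is. For $i=0$ this is (L1). Assume it up to $i$, and suppose that block $i+1$ exists.

- If cell $i$ is not old, then cell $i+1$ is old. Block $i$ is not flagged by (L3), so block $i+1$ is old by (L2).
- Suppose cell $i=(k,j)$ is the $n$th old cell. Then block $i$ is the $n$th old block, and cell $n=(k-1,j)$ precedes cell $i$. By (L4) and the induction hypothesis, block $i$ is flagged exactly when $j=k-1$. This holds exactly when cell $i+1$ is not old. Now apply (L2).

Thus every old block is linked to the block of its source. The conditions of Definition 5 follow from (L1)–(L4). □

### A.3 Proof of Lemma 4

Let a tiling of length $N$ be given. Take a path consisting of the origin followed by worlds $v_j$, $j<8N$, where $v_j$ satisfies $t_{j\bmod8}$. Give block $i$ the tile of cell $i$. Make it old if cell $i$ is old, flagged if cell $i$ is old and its source is not, and active if cell $i$ is the source of a cell below $N$. The active blocks form an initial segment.

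To *join* two worlds is to give them a new common $\ell$-neighbour with a private $z$-neighbour. For each old cell $i$ with source $s$, join $v_{8s}$ to $v_{8i+1}$, and join $v_{8i+3}$ to $v_{8s+2}$. Give every remaining $v_j$ a private $\ell$-neighbour. Give the origin a private $y$-neighbour and a private $z$-neighbour. If $N$ is finite, give the last world of the tape a private $z$-neighbour. The graph is subcubic, and all the axioms hold apart from their $\widetilde\Box$-conjuncts, which we now arrange.

Let $s(i)$ be the number of old cells before cell $i$. This function is nondecreasing and unbounded, and $s(i)$ is the source of $i$ when $i$ is old. For $0\le r\le7$, define
$$\mathrm{key}(v_{8i+r})=\begin{cases}(i,\,r,\,0)&\text{if $r$ is even,}\\(s(i),\,1,\,8i+r)&\text{if $r$ is odd.}\end{cases}$$
Order keys lexicographically. Each key has finitely many predecessors among the keys. Assign ranks as follows.

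- The origin has rank $0$.
- The rank of $v_j$ is one more than the number of smaller keys.
- Every other world has a positive integer rank exceeding those of all tape worlds within distance two of it.

We have $\mathrm{key}(v_j)<\mathrm{key}(v_{j+2})$, so the prev-neighbour of each tape world is its unique minimal neighbour. This gives (A3). For an old cell $i$ with source $s$,
$$\mathrm{key}(v_{8s})<\mathrm{key}(v_{8i+1})<\mathrm{key}(v_{8i+3})<\mathrm{key}(v_{8s+2}),$$
which gives (A4). □

We call this the *standard model* of the tiling. The private $\ell$-neighbours of $v_{8i+4},\ldots,v_{8i+7}$ may be replaced by joins, and the $y$-neighbour of the origin by a larger structure without $t$-worlds. As long as the graph remains subcubic and satisfies (A1), the same assignment of ranks gives a model of $\mathcal K_M$.

### A.4 Proof of Lemma 5

We use two standard facts [14, Chapter 16]. First, for every $\Sigma^1_2$ set $S\subseteq\mathbb N$ there are trees $T(e,X)\subseteq\mathbb N^{<\omega}$, decidable uniformly from $e\in\mathbb N$ and an oracle $X\subseteq\mathbb N$, such that $e\in S$ if and only if some $T(e,X)$ has no infinite branch. Second, a tree has no infinite branch if and only if it is well-ordered by the Kleene–Brouwer order, which is a computable linear order on $\mathbb N^{<\omega}$.

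The machine $M_e$ runs through all finite sequences and tests each for membership in $T(e,X)$. It guesses and records the bits of $X$ as they are needed. Whenever it finds a member $\sigma$, it counts the members found earlier that precede $\sigma$ in the Kleene–Brouwer order. If there are $c$ of them, it enters the printing state for one step with its head on square $c$. Every run is infinite and enumerates some $T(e,X)$, and every $X$ gives such a run.

By induction on $k$, the order $\lhd$ on $\{0,\ldots,k\}$ has the following form. The printing times come first, ordered like the corresponding members of the tree. The other times follow in their natural order. Indeed, $c$ never exceeds the number of earlier printing times, and a non-printing time is inserted at the top.

Hence $\lhd$ is the Kleene–Brouwer order of $T(e,X)$ followed by an order of type at most $\omega$. So $e\in S$ exactly when the order of some run of $M_e$ is a well-order. □

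### A.5 Proof of Lemma 6

**From a model to a run.** Take an ordinal-ranked model of $\mathcal K_M^{\mathrm{ord}}$. By Lemma 3 and $t_7\to\Diamond t_0$, its $t$-worlds are exactly those of an infinite tape, which describes an infinite run.

By (U1) there is an infinite path $w_0,w_1,\ldots$, starting next to the origin, in which $w_j$ satisfies $u_{j\bmod8}$. By (U2), every $u_i$-world with $i$ even, other than $w_0$, is above the world two prev-steps before it. Thus $w_0\prec w_2\prec w_4\prec\cdots$. As in Appendix A.2, well-foundedness puts all $u_i$-worlds with $i$ even on this path. The other $u_i$-worlds are their successors, so they are on it too.

Apply Lemmas 1 and 2 to (U3), with
$$a_i=v_{8i+4},\qquad a'_i=v_{8i+6},\qquad b_i=w_{8i},\qquad b'_i=w_{8i+2}.$$
It follows that $w_{8i}$ is linked to $v_{8i+4}$. By (U5), the worlds $w_{8i},\ldots,w_{8i+7}$ carry the values of $\mathsf{old}$ and $\mathsf{mark}$ for cell $i$.

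All minimal neighbours of a world have the same rank. By (U6), the worlds $w_{8i+1},w_{8i+3},w_{8i+5},w_{8i+7}$ and the $\ell$-neighbours of $w_{8i+4}$ and $w_{8i+6}$ therefore have a common rank, which we call $\theta(i)$. If cell $i$ is old, (U7) at $w_{8i+8}$ gives $\theta(i)<\theta(i+1)$. So $\theta$ increases strictly along each row.

By (U8) and Lemma 1, there is an injection $g$ from unmarked cells to cells such that $w_{8g(i)+6}$ is linked to $w_{8i+4}$ and lies below it. The link gives $\theta(g(i))=\theta(i)$, and the inequality gives $g(i)<i$. Hence $g(i)$ is in an earlier row than $i$.

We claim that, for $k\ge1$, $g$ maps the $k$ unmarked cells of row $k$ onto the $k$ cells of row $k-1$. By induction, all cells in rows below $k-1$ are images of cells in rows below $k$. Injectivity leaves only row $k-1$ available, and the claim follows by counting.

Let $e_k=\theta(k,m_k)$. By the claim and induction, the values of $\theta$ in row $k$ are exactly $e_0,\ldots,e_k$. Precisely $m_k$ of them are smaller than $e_k$. Thus $k\mapsto e_k$ embeds $\lhd$ into the ranks of the model. In particular, $\lhd$ is a well-order and embeds into $\prec$.

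**From a run to a model.** Let $\pi$ embed the order $\lhd$ of an infinite run into the ordinals. Let $\theta(k,0)<\cdots<\theta(k,k)$ enumerate $\{\pi(0),\ldots,\pi(k)\}$. The value $\pi(k)$ occurs at the marked cell $(k,m_k)$.

Take the standard model of the run's tiling. Replace its $y$-world by a path $w_0,w_1,\ldots$, where $w_j$ satisfies $y$ and $u_{j\bmod8}$. Interpret the new atoms as (U4) and (U5) prescribe. Join:

- $v_{8i+4}$ to $w_{8i}$, and $w_{8i+2}$ to $v_{8i+6}$, for every $i$;
- $w_{8i'+6}$ to $w_{8i+4}$, whenever $i$ is unmarked and $i'$ is the cell of the preceding row with $\theta(i')=\theta(i)$.

No world is joined twice. Give each remaining $w_j$ a private $\ell$-neighbour.

For even $r$, give $w_{8i+r}$ the key $(i,5,r)$. Rank the origin and all worlds that have keys as before. Give rank $\theta(i)$ to $w_{8i+r}$ for odd $r$, and to the $\ell$-neighbours of $w_{8i+4}$ and $w_{8i+6}$. The choice of the joins makes this consistent. Give all other worlds one rank larger than all these.

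The axioms of $\mathcal K_M$ hold as before, and (U1), (U4) and (U5) hold by construction. For the others:

- (U2) holds because the keys of $w_0,w_2,w_4,\ldots$ increase.
- (U3) holds because $(i,4,0)<(i,5,0)$ and $(i,5,2)<(i,6,0)$.
- (U6) holds because, at $w_{8i+2}$, $w_{8i+4}$ and $w_{8i+6}$, the neighbours it mentions have rank $\theta(i)$ and any other neighbour has the top rank.
- (U7) holds because $\theta$ increases along rows and the $\ell$-neighbour of a $u_0$-world has the top rank.
- (U8) holds because $(i',5,6)<(i,5,4)$ when $i'<i$. □

### A.6 Proof of Theorem 1: Lower Bounds

A knowledge base entails $\bot$ in a class exactly when it has no model in that class. It therefore suffices to prove the complementary lower bounds for the existence of a model.

**(b)** By Lemmas 3 and 4, $\mathcal K_M\cup\{t_7\to\Diamond t_0\}$ has a smooth model if and only if $M$ has an infinite run. This is $\Pi^0_1$-hard already for deterministic $M$.

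**(c)** Let $M$ have an accepting state in which it runs forever. Let $\mathsf{acc}$ be the disjunction of the tiles whose before entry contains that state, and consider
$$\mathcal K_M\cup\{t_7\wedge\Diamond z\to\mathsf{acc}\}.$$
In a finite model the tape ends, and its last block satisfies $\mathsf{acc}$. By Lemma 3, $M$ reaches the accepting state. Conversely, cut the tiling of an accepting run just after an $\mathsf{acc}$-cell and apply Lemma 4. So the existence of a finite model is $\Sigma^0_1$-hard.

**(d)** It is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine, started on a blank tape, has a run that visits a given state infinitely often [8]. Let $\mathsf{rec}$ be the disjunction of the tiles whose before entry contains that state, and consider
$$\mathcal K_M\cup\{t_7\to\Diamond t_0,\ \mathrm{link}(t_6\wedge\mathsf{rec},\,t_5)\}.$$
Any model has infinitely many $t_5$-worlds, and hence, by Lemma 1, infinitely many worlds satisfying $t_6\wedge\mathsf{rec}$. In a well-founded model they are all on the tape, by Lemma 3. The run on the tape therefore visits the state infinitely often.

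Conversely, take the standard model for such a run, and join the $t_5$-world of block $n$ to the $t_6$-world of the $n$th $\mathsf{rec}$-block. This gives an $\mathbb N$-ranked model. Both lower bounds in (d) follow.

**(e)** This is Lemmas 5 and 6.

**(a)** Fix a language in N2ExpTime. From an input word we can construct, in polynomial time, a machine $M$ and a number $q$ in unary with the following properties. The machine reaches its accepting state on some run exactly when the word is in the language. It runs forever in that state. Every non-accepting run stops in fewer than $T=2^{2^q}$ steps. To obtain $M$, write the input on the tape and simulate a time-bounded machine for the language. Put
$$n=q+2,\qquad L=2^{2^n-1}=T^4/2\ge T(T+1)/2 .$$

Using new atoms, give each $y$-world an $n$-bit *depth*, a *colour* in $\mathbb Z_3$ and one further bit. Let $\mathsf{leaf}$ describe the $y$-worlds of depth $2^n-1$. Add to $\mathcal K_M$ the formulae $\mathrm{link}(\mathsf{leaf},t_5)$ and $\mathrm{link}(t_5,\mathsf{leaf})$, and the following conditions on a $y$-world of colour $c$.

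- If its depth is $0$, it has an $o$-neighbour. Otherwise it has a $y$-neighbour of colour $c-1$, its *parent*.
- If it is a leaf, it has an $\ell$-neighbour and a $z$-neighbour. Otherwise it has two $y$-neighbours of colour $c+1$, its *children*, which differ in the further bit.
- Each of its $y$-neighbours of colour $c+1$ has depth exactly one greater than its own.

The usual formulae for a binary counter express this in size polynomial in $n$.

In any model, these conditions account for all three neighbours of each $y$-world. The unique $y$-neighbour of the origin is thus the only world of depth $0$. Each world of depth $d+1$ has exactly one parent, of depth $d$, and is one of that parent's two children. So there are exactly $2^d$ worlds of depth $d$, and exactly $L$ leaves.

By Lemma 1 there are exactly $L$ worlds satisfying $t_5$. Every $t$-world is within distance five of one of them, so there are finitely many $t$-worlds. Lemma 3 now gives a tiling of length $L$, with no assumption on the strict order. This tiling includes rows $0,\ldots,T-1$. Hence $M$ has a run of $T$ steps, and so it accepts.

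Conversely, if $M$ accepts, take the standard model of a tiling of length $L$. Replace its $y$-world by the full binary tree just described, give each leaf a private $z$-neighbour, and join the leaves bijectively to the $t_5$-worlds. This is a model of the extended knowledge base. □

### A.7 Proof of Theorem 1: Upper Bounds

A *countermodel* is a model of $\mathcal K$ with a world at which the query $\alpha$ fails. The truth conditions are first-order in $R$, $\prec$ and the atoms.

**(b), (c)** Smoothness is expressed by a computable set of first-order sentences, one for each formula. Smooth entailment is therefore recursively enumerable, by the completeness theorem. Finite countermodels can be enumerated, which gives (c).

**(e)** An order is ordinal-ranked exactly when it is well-founded and modular, that is, $x\prec x'$ implies $x\prec w$ or $w\prec x'$ for every $w$. Both properties pass to substructures. By the Löwenheim–Skolem theorem, it suffices to consider countable countermodels. Well-foundedness of a countable order is $\Pi^1_1$, and the other conditions are arithmetical. So the existence of a countermodel is $\Sigma^1_2$. This argument applies, with or without modularity, to any class of frames defined by a first-order sentence.

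**(d)** Again, countable countermodels suffice. The existence of a countable $\mathbb N$-ranked one is plainly $\Sigma^1_1$.

Given a well-founded countermodel, let $E$ consist of the pairs $x\prec x'$ that have a common neighbour. Its transitive closure $E^+$ is contained in $\prec$ and agrees with $\prec$ on every $R(w)$. Replacing $\prec$ by $E^+$ therefore changes no truth value. Each world has at most six $E$-predecessors, so by König's lemma it has finitely many $E^+$-predecessors.

Thus there is a well-founded countermodel exactly when there is a countable countermodel in which each world has finitely many $\prec$-predecessors. The latter condition is $\Sigma^1_1$.

**(a)** Let $\Phi$ be the set of subformulae of $\mathcal K\cup\{\alpha,o\}$. A *type* is a subset of $\Phi$ that contains $\mathcal K$ and respects the Boolean connectives. A *star* consists of a type $\tau$, its *centre*, together with at most three *ports*, a type for each port, and a strict partial order on the ports. We require that:

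- for $\Box\beta\in\Phi$, we have $\Box\beta\in\tau$ exactly when $\beta$ is in the type of every port;
- for $\widetilde\Box\beta\in\Phi$, we have $\widetilde\Box\beta\in\tau$ exactly when $\beta$ is in the type of every minimal port.

Up to isomorphism there are $S\le2^{O(|\Phi|)}$ stars. Each world of a model of $\mathcal K$ determines one, with its neighbours as ports.

Let $J_0$ consist of the stars whose centre omits $o$. A star in $J_n$ with centre $\tau$ belongs to $J_{n+1}$ if, for each of its ports, say of type $\sigma$, some star in $J_n$ has centre $\sigma$ and a port of type $\tau$. The sequence stabilizes at $J:=J_S=J_{S+1}$. By induction on $n$ and the symmetry of $R$,
$$\text{the star of a world at distance greater than $n$ from the origin belongs to }J_n.\tag{2}$$

A *certificate* is a finite symmetric graph with a type for each vertex and a strict partial order on the vertices. The vertices are divided into *inner vertices* and *buds*, subject to three conditions.

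1. Each inner vertex, with its neighbours and the order on them, determines a star.
2. Exactly one inner vertex has $o$ in its type, and some inner vertex omits $\alpha$.
3. Each bud $x$ has exactly one neighbour $w$, which is inner. Some star in $J$ has the type of $x$ as its centre and has a port of the type of $w$.

*A countermodel yields a small certificate.* As inner vertices take the set $F$ of worlds within distance $S$ of the origin, together with one world refuting $\alpha$. Keep the edges within $F$. For each $w\in F$ and $x\in R(w)\setminus F$, attach to $w$ a bud that is a new copy of $x$. Pull back the types and the order along the map sending each vertex to its original. This map is a bijection from the neighbours of each $w\in F$ onto $R(w)$, which gives condition 1. Condition 2 is clear, and condition 3 follows from (2). There are at most $4\cdot3^{S+1}$ vertices.

*A certificate yields a countermodel.* Take a bud $x$ with neighbour $w$, and choose a star as in condition 3. Identify the specified port with $w$, attach a new bud to $x$ for each other port, and make $x$ inner.

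The domain of the existing order and that of the order on the ports have only $w$ in common. Any path in their union that leaves one domain and returns to it does both through $w$. Hence the transitive closure of the union is a strict partial order that restricts to each of the two orders. With this order we again have a certificate. Condition 2 is preserved because $J\subseteq J_0$, and condition 3 holds for the new buds because $J=J_{S+1}$.

Repeat this step so that every bud is eventually treated. The union of the stages is a subcubic graph with a strict partial order, in which every vertex determines a star and exactly one type contains $o$. Read the valuation off the types. By induction on $\beta\in\Phi$, a vertex satisfies $\beta$ exactly when $\beta$ is in its type. So we have a countermodel.

Finally, $J$ is computable in exponential time, and a certificate of doubly exponential size can be guessed and checked in doubly exponential time. □

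### A.8 Proofs of Corollary 1 and Theorem 2

**Corollary 1.** Part 1 follows from Theorem 1(d).

For Part 2, every well-founded model is smooth. The existence of a smooth model is $\Pi^0_1$, while the existence of a well-founded model is $\Sigma^1_1$-hard, so the two properties differ.

For Part 3, we may assume that $\gamma$ is infinite. Modify the machine of Appendix A.4 so that it deterministically enumerates a computable well-order of type $\gamma$ instead of a tree. The order of its run is a well-order with an initial segment of type $\gamma$. Now apply Lemma 6. □

**Theorem 2.** We first express in monadic second-order logic (MSO) that a given countable subcubic graph carries a well-founded countermodel. By Appendix A.7(d), the order may be taken to be $E^+$, where $E$ relates only worlds that have a common neighbour.

Colour the worlds with seven colours so that distinct worlds with a common neighbour have different colours. The restriction of $E$ to $R(w)$ can then be recorded at $w$ as a relation on colours. Hence finitely many monadic predicates describe $E$ and the valuation. Transitive closure, irreflexivity, well-foundedness and the truth conditions are all expressible in MSO, which gives the required sentence.

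Suppose that $o$ does not occur, and let $x_0$ refute the query in a well-founded countermodel. Form the tree of $R$-paths $(x_0,\ldots,x_k)$ with $x_{i+2}\ne x_i$ for all $i$. The map sending a path to its last world is a bijection from the neighbours of that path onto $R(x_k)$. Pulling back the atoms and $\prec$ along it preserves well-foundedness and the truth of formulae without $o$. Placing $o$ at the root, we obtain a countermodel on a subcubic tree.

Suppose instead that every world has at most two neighbours. A countermodel can be restricted to the connected components of the origin and of the refuting world. Each of these is a cycle or a finite, one-way infinite or two-way infinite path, possibly with loops at its ends.

In both cases the relevant class of graphs is MSO-interpretable, with parameters, in the infinite binary tree. The MSO theory of that tree is decidable [13], and hence so is the existence of a countermodel. □
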